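\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nm}{\mathrel{|\mkern-3mu{\sim}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\PL}{\mathsf{PL}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\pow}{\mathcal{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1}}

\title{A Dichotomy for the Axiomatics of\\ Preferential Propositional Team Logics}
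\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a propositional team logic has a representation theorem in the style of Kraus, Lehmann and Magidor. We consider, over finite sets of variables, all extensions of team-based propositional logic by atoms that hold in the empty team and take classical formulas as arguments. For such a logic, preferential entailment is axiomatizable by rules with a bounded number of antecedents if and only if the logic can express global disjunction. In that case three antecedents suffice. Otherwise, the number of antecedents grows at least exponentially with the number of variables. We list all logics of the first kind and show that the criterion is decidable for finite sets of atoms. Dependence logic is of the first kind, whereas inclusion logic and independence logic are not. Furthermore, System~P is incomplete for the preferential models of inclusion logic, and no sound rules with a bounded number of antecedents make it complete.
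\end{abstract}

\section{Introduction}

We classify propositional team logics according to whether their preferential entailment relations can be described by a finite system of rules.

In team semantics, a formula is evaluated in a set of valuations. This allows atoms that express dependence (V\"a\"an\"anen 2007), inclusion (Galliani 2012) or independence (Gr\"adel and V\"a\"an\"anen 2013). The disjunction $\varphi\lor\psi$ says that the team splits into a part satisfying $\varphi$ and a part satisfying $\psi$. It differs from the \emph{global} disjunction, which says that the whole team satisfies $\varphi$ or the whole team satisfies $\psi$.

In preferential reasoning, $\varphi\nm\psi$ means that the most preferred models of the \emph{antecedent} $\varphi$ satisfy $\psi$. For classical logic, Kraus, Lehmann and Magidor (KLM, 1990) proved that the six rules of System~P describe exactly these relations. Sauerwald and Kontinen (2024) introduced preferential team logics and showed that this correspondence breaks: the rules of System~C remain sound, but the rule (Or) does not. They proposed to look for axiomatic systems other than System~P. Sauerwald, Meier and Kontinen (2025) name the axiomatics of preferential inclusion logic as future work. Kontinen, Meier and Sauerwald (2026) obtain representation theorems for the larger class of cumulative models and leave the preferential case open.

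We settle the existence of a replacement for System~P for every extension of team-based propositional logic by atoms that hold in the empty team and take classical formulas as arguments. Sets of variables are finite throughout. The \emph{width} of a rule is the number of antecedents occurring in it, so System~P has width three. Our results are the following.
\begin{enumerate}[(1)]
\item Preferential entailment has an axiomatization of bounded width exactly when the logic can express global disjunction. Then a finite system of width three is complete. Otherwise, width $\Omega(2^n)$ is necessary over $n$ variables (Theorem~\ref{thm:main}).
\item The logics of bounded width form an explicit countable list, and membership is decidable for finite sets of atoms (Theorems~\ref{thm:main} and~\ref{thm:finite}). Inclusion logic and independence logic are not on the list.
\item For inclusion logic, the other half of the KLM theorem fails as well: some relations satisfy System~P and have no preferential model. Adding sound rules of bounded width does not remove this failure (Theorem~\ref{thm:incomplete}).
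\end{enumerate}
Unboundedness and incompleteness also hold when atoms are applied to variables only, as in the papers above.

It is known that a missing disjunction can cause trouble. Gabbay and Schlechta (2008) construct families of model sets, not closed under unions, on which cumulativity splits into infinitely many conditions. In belief revision, Yaggie and Tur\'an (2016) rule out a finite characterization for Horn logic, and Falakh, Rudolph and Sauerwald (2021) determine the logics in which total preorders represent all revision operators. The positive half of (1) adapts the familiar arguments for model sets that are closed under unions. Our main contribution is the converse: in the logics considered here, a single inexpressible global disjunction excludes every axiomatization of bounded width. The method of refuting bounded axiomatizations by long cycles is known from database theory (Casanova, Fagin and Papadimitriou 1984).

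The proofs are collected in the supplementary material at the end.

\section{Team-Based Logics with Arbitrary Atoms}\label{sec:teams}

\noindent\textbf{Team Semantics.}
Let $N$ be a finite non-empty set of variables and $V_N$ the set of valuations $N\to\{0,1\}$. A \emph{team} is a subset of $V_N$. A \emph{property} over $N$ is a set of teams that contains $\emptyset$. For properties $A,B$ we write $A\lor B=\{Y\cup Z\mid Y\in A,\ Z\in B\}$. \emph{Classical} formulas are built from literals, $\bot$ and $\top$ by $\land$ and $\lor$. We use generalized atoms (cf.\ Hannula et al.\ 2018).

\begin{definition}
An \emph{atom} of arity $r\ge1$ is a set $D$ of subsets of $\{0,1\}^r$ with $\emptyset\in D$. For a set $\DD$ of atoms, the \emph{team logic} $\PL(\DD)$ has the formulas
\[
\varphi::=p\mid\neg p\mid\bot\mid\top\mid D(\alpha_1,\dots,\alpha_r)\mid\varphi\land\varphi\mid\varphi\lor\varphi,
\]
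where $D\in\DD$ and the $\alpha_i$ are classical. The set $\sem\varphi$ of teams $X$ with $X\models\varphi$ is given by:
\begin{itemize}
\item $X$ satisfies a literal, $\bot$ or $\top$ iff every $v\in X$ does;
\item $X\models D(\alpha_1,\dots,\alpha_r)$ iff $\{(v(\alpha_1),\dots,v(\alpha_r))\mid v\in X\}\in D$;
\item $\sem{\varphi\land\psi}=\sem\varphi\cap\sem\psi$ and $\sem{\varphi\lor\psi}=\sem\varphi\lor\sem\psi$.
\end{itemize}
The \emph{plain fragment} consists of the formulas in which atoms are applied to variables only.
\end{definition}

Properties of the form $\sem\varphi$ are \emph{definable}. For $U\subseteq V_N$, a classical formula $\Theta_U$ whose classical models are the members of $U$ defines the powerset $\pow(U)$. A formula is \emph{flat} if it is equivalent to some $\Theta_U$.

\runin{Dependence, Inclusion and Independence.}
We write $\PL$ for $\PL(\emptyset)$. The logics $\PL(\dep)$, $\PL(\subseteq)$ and $\PL(\ind)$ have the following atoms, in all arities:
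\begin{itemize}
\item $X\models{=}(\vec\alpha,\beta)$ iff any $u,v\in X$ that agree on $\vec\alpha$ agree on $\beta$;
\item $X\models\vec\alpha\subseteq\vec\beta$ iff for every $u\in X$ there is $v\in X$ with $u(\vec\alpha)=v(\vec\beta)$;
\item $X\models\vec\alpha\perp_{\vec\gamma}\vec\beta$ iff for any $u,v\in X$ that agree on $\vec\gamma$, some $w\in X$ agrees with $u$ on $\vec\gamma\vec\alpha$ and with $v$ on $\vec\beta$.
\end{itemize}
A logic \emph{defines constancy} if it defines the property $\sem{{=}(p)}$ over $\{p\}$.

\runin{Closure Properties.}
Two notions must be kept apart. A logic is \emph{union closed} if $X,Y\in\sem\varphi$ always implies $X\cup Y\in\sem\varphi$, as in $\PL$ and $\PL(\subseteq)$. It is \emph{closed under global disjunction} if $A\cup B$ is definable for all definable $A,B$ over the same $N$. The following facts are standard (cf.\ Yang and V\"a\"an\"anen 2016; 2017).

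\begin{proposition}\label{prop:def}
The following holds in every team logic.
\begin{enumerate}[(a)]
\item If $A$ is definable over $N'$, $U\subseteq V_N$ and $f\colon U\to V_{N'}$, then $f^{-1}A=\{X\subseteq U\mid f[X]\in A\}$ is definable over $N$.
\item If the logic defines constancy, then it defines every downward closed property.
\end{enumerate}
\end{proposition}

\section{Preferential Logics and Their Width}

\noindent\textbf{Preferential Models.}
We fix a team logic $\LL$ and a set $N$. An \emph{entailment relation} is a binary relation on the formulas over $N$.

\begin{definition}
A \emph{preferential model} $\W=\langle\mathcal S,\ell,\prec\rangle$ consists of a set of states, a labelling $\ell$ of states by teams, and a strict partial order on states that is \emph{smooth}: for each definable $A$, every state in $S(A)=\{s\mid\ell(s)\in A\}$ is minimal in $S(A)$ or lies above a minimal state of $S(A)$. We write $\min_\W(A)$ for the set of labels of these minimal states, and let
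\[
\varphi\nm_\W\psi\quad\text{iff}\quad{\textstyle\min_\W}(\sem\varphi)\subseteq\sem\psi .
\]
The model is \emph{standard} if its labels are exactly the non-empty teams. A relation is \emph{(standard) preferential} if it equals $\nm_\W$ for a (standard) preferential model $\W$.
\end{definition}

Standard models are due to Sauerwald and Kontinen (2024). Several states may carry the same label, and every finite order is smooth.

\runin{Rules.}
\emph{System~C} consists of the first five rules below, and \emph{System~P} of all six.
\begin{gather*}
\frac{}{\varphi\nm\varphi}\,\text{(Ref)}\qquad
\frac{\varphi\equiv\psi\quad\varphi\nm\gamma}{\psi\nm\gamma}\,\text{(LLE)}\qquad
\frac{\varphi\models\psi\quad\gamma\nm\varphi}{\gamma\nm\psi}\,\text{(RW)}\\[.4em]
\frac{\varphi\land\psi\nm\gamma\quad\varphi\nm\psi}{\varphi\nm\gamma}\,\text{(Cut)}\qquad
\frac{\varphi\nm\psi\quad\varphi\nm\gamma}{\varphi\land\psi\nm\gamma}\,\text{(CM)}\qquad
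\frac{\varphi\nm\gamma\quad\psi\nm\gamma}{\varphi\lor\psi\nm\gamma}\,\text{(Or)}
\end{gather*}
We also use a global form of (Or), and consistency preservation:
\[
\frac{\sem\chi=\sem\varphi\cup\sem\psi\quad\varphi\nm\gamma\quad\psi\nm\gamma}{\chi\nm\gamma}\,\text{(GOr)}\qquad\qquad
\frac{\varphi\nm\bot}{\varphi\equiv\bot}\,\text{(CP)}
\]

\begin{proposition}[KLM 1990]\label{prop:klm}
A relation on the formulas of classical propositional logic satisfies System~P if and only if it is given by a preferential model whose states are labelled by valuations.
\end{proposition}

\runin{Width.}
To make the lower bounds strong, we admit a very liberal notion of axiomatization.

\begin{definition}
A \emph{postulate} over $N$ is a Boolean combination of finitely many statements $\varphi\nm\psi$. Its \emph{width} is the number of different antecedents $\varphi$ in it. A set of postulates \emph{axiomatizes} the class of relations that satisfy all of them. Let $w_\LL(n)$ be the least $k$ such that postulates of width at most $k$ axiomatize the standard preferential relations over $n$ variables. We say that $\LL$ has \emph{bounded width} if $w_\LL$ is bounded.
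\end{definition}

A rule stands for the set of its instances, and side conditions about the underlying logic only select instances. So every finite system of rules, each with a fixed number of statements $\varphi\nm\psi$, has bounded width. This includes rules with negated premises, such as rational monotony. The definitions of this section apply to plain fragments as well.

\section{General Axiomatic Classification}\label{sec:general}

\noindent\textbf{An Unbounded Axiomatization.}
We start with a scheme that works for all team logics. For $k\ge0$, the \emph{covering rule} is
\[
\frac{\varphi_1\nm\psi_1\quad\cdots\quad\varphi_k\nm\psi_k}{\varphi\nm\psi}\,\text{(Cov)}
\]
with the side condition that the set of \emph{exceptions} $E=\bigcup_i(\sem{\varphi_i}\setminus\sem{\psi_i})$ satisfies
\[
\sem\varphi\setminus\sem\psi\subseteq E\qquad\text{and}\qquad\sem{\varphi_i}\subseteq\sem\varphi\cup E\quad\text{for all }i.
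\]
This is a connective-free version of the classical test for entailment from conditionals (Adams 1975; Lehmann and Magidor 1992), and its proof follows that test. All instances of System~C and of (GOr) are instances of (Cov).

\begin{proposition}\label{prop:cov}
In every team logic and every plain fragment, a relation is preferential iff it satisfies \textup{(Cov)}. It is standard preferential iff it satisfies \textup{(Cov)} and \textup{(CP)}. Moreover, $w_\LL(n)\le 2^{2^n}$.
\end{proposition}

\runin{The Dichotomy.}
The question is when (Cov) can be replaced by something finite. Let $h\colon\{1,2,\dots\}\to\{0,1,\dots,\infty\}$ be non-increasing. We call a property $A$ \emph{$h$-closed} if
\[
\emptyset\ne X\in A,\quad T\subseteq X\quad\text{and}\quad|T|\le h(|X|)\qquad\text{imply}\qquad T\in A.
\]

\begin{theorem}\label{thm:main}
For a team logic $\LL$, the following statements are equivalent:
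\begin{enumerate}[(i)]
\item $\LL$ has bounded width.
\item $\LL$ is closed under global disjunction.
\item For some non-increasing $h$, the logic $\LL$ defines exactly the $h$-closed properties.
\item Over every $N$, the standard preferential relations are exactly those that satisfy System~C, \textup{(GOr)} and \textup{(CP)}.
\end{enumerate}
If they hold, then $w_\LL(n)\le3$. If they fail, then $w_\LL(n)=\Omega(2^n)$. The same is true with arbitrary preferential relations in place of standard ones, when \textup{(CP)} is dropped.
\end{theorem}

The main step is the lower bound when (ii) fails. We arrange preferences along a long cycle and obtain one model for each place at which the cycle can be cut. The models are built so that each formula has the same consequences for all cuts but one. A majority vote among the models then satisfies every sound postulate of small width, although it retains the whole cycle.

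Every non-increasing $h$ occurs in (iii). So, up to expressive power, there are countably infinitely many team logics of bounded width. For finitely many atoms, two parameters suffice. For $1\le s\le\infty$ and $2\le b\le\infty$, let $h_{s,b}(m)=s$ if $m<b$, and $h_{s,b}(m)=0$ otherwise.

\begin{theorem}\label{thm:finite}
Let $\DD$ be finite. Then $\PL(\DD)$ has bounded width iff it defines exactly the $h_{s,b}$-closed properties for some $s$ and $b$. Whether this holds is decidable from $\DD$.
\end{theorem}

\begin{example}
By Proposition~\ref{prop:def}(b), $\PL(\dep)$ defines exactly the downward closed properties. This is the case $h=\infty$. The logic $\PL(\dep,\subseteq)$ defines all properties (see Lemma~\ref{lem:generators}). This is the case $h=0$. Both logics have bounded width.
\end{example}

Independence logic lies between these two in expressive power, but it is on the other side of the dichotomy.

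\begin{proposition}\label{prop:ind}
$\PL(\ind)$ is not closed under global disjunction.
\end{proposition}

Neither is any union closed team logic, since it cannot define $\sem p\cup\sem{\neg p}$. Unboundedness passes to plain fragments.

\begin{proposition}\label{prop:plain}
If a team logic is not closed under global disjunction, then its plain fragment has unbounded width.
\end{proposition}

\section{Results for Preferential Inclusion Logic}\label{sec:incl}

The monotonic entailment $\models$ satisfies (Or) exactly when $\varphi\lor\varphi\models\varphi$ always holds, that is, in the union closed logics. One might expect these logics to stay closest to System~P. In fact, their width is almost the largest that Proposition~\ref{prop:cov} permits.

\begin{proposition}\label{prop:double}
If $\LL$ is a union closed team logic or its plain fragment, then $w_\LL(n)\ge2^{2^{n-1}}$ for all $n\ge2$.
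\end{proposition}

\runin{Completeness of System~P.}
Say that System~P is \emph{complete} for $\LL$ if, over every $N$, every relation that satisfies System~P is preferential. This half of the KLM theorem often survives.

\begin{proposition}\label{prop:complete}
System~P is complete for a team logic $\LL$ in each of these cases:
\begin{enumerate}[(a)]
\item $\LL$ is closed under global disjunction.
\item Every formula that holds in a team holds in its singleton subteams.
\end{enumerate}
\end{proposition}

Case (b) covers $\PL$, $\PL(\dep)$ and $\PL(\ind)$. Its proof extends the collapse to classical reasoning that Sauerwald and Kontinen (2024) found for dependence logic. Inclusion logic behaves differently.

\begin{example}
Over $N=\{p\}$, let $Y,Z$ be the two singleton teams and $X=Y\cup Z$. The formula $(\top\subseteq p)\land(\bot\subseteq p)$ defines $\{\emptyset,X\}$, so $\PL(\subseteq)$ defines all seven union closed properties. Put
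\[
C(\{\emptyset,Y,X\})=\{\emptyset,Y\},\qquad C(\{\emptyset,Y,Z,X\})=\{\emptyset,Z,X\},
\]
and $C(A)=A$ otherwise. One checks directly that the relation given by $C(\sem\varphi)\subseteq\sem\psi$ satisfies System~P. A preferential model for it would have a minimal state of $\sem\top$ labelled $X$. That state would also be minimal for $\{\emptyset,Y,X\}$, which is impossible.
\end{example}

One further rule could exclude this example. The next theorem shows that no bounded repair excludes all such examples, even if the new rules need only be sound for the models that satisfy System~P.

\begin{theorem}\label{thm:incomplete}
Let $\LL$ be a union closed team logic with a non-flat formula, or the plain fragment of such a logic. For every $k$, there is an entailment relation over some $N$ that
\begin{enumerate}[(a)]
\item satisfies System~P;
\item agrees on any $k$ antecedents with $\nm_\W$ for some standard $\W$ such that $\nm_\W$ satisfies System~P;
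\item is not preferential.
\end{enumerate}
\end{theorem}

Together with Proposition~\ref{prop:complete}(b), this gives the following.

\begin{corollary}
System~P is complete for a union closed team logic iff all its formulas are flat.
\end{corollary}

\section{Conclusion}

For the team logics $\PL(\DD)$, a finite KLM-style axiomatization exists exactly when global disjunction is expressible. The familiar logics are placed as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Logic & Global disjunction & $w_\LL(n)$ & System~P complete\\
\midrule
$\PL$ & no & $2^{\Theta(2^n)}$ & yes\\
$\PL(\dep)$ & yes & $\le3$ & yes\\
$\PL(\ind)$ & no & $\Omega(2^n)$ & yes\\
$\PL(\subseteq)$ & no & $2^{\Theta(2^n)}$ & no\\
$\PL(\dep,\subseteq)$ & yes & $\le3$ & yes\\
\bottomrule
\end{tabular}
\end{center}
We leave open the exact growth of the width for independence logic, and a classification of all team logics for which System~P is complete. Our proof of the dichotomy uses the empty team property, and we make no claim about logics without it.

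\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adams, E.~W. 1975. \emph{The Logic of Conditionals}. Reidel.
\item Casanova, M.~A.; Fagin, R.; and Papadimitriou, C.~H. 1984. Inclusion dependencies and their interaction with functional dependencies. \emph{J. Comput. Syst. Sci.} 28(1):29--59.
\item Falakh, F.~M.; Rudolph, S.; and Sauerwald, K. 2021. AGM belief revision, semantically. arXiv:2112.13557.
\item Gabbay, D.~M., and Schlechta, K. 2008. Cumulativity without closure of the domain under finite unions. arXiv:0808.3077.
\item Galliani, P. 2012. Inclusion and exclusion dependencies in team semantics: On some logics of imperfect information. \emph{Ann. Pure Appl. Logic} 163(1):68--84.
\item Gr\"adel, E., and V\"a\"an\"anen, J. 2013. Dependence and independence. \emph{Studia Logica} 101(2):399--410.
\item Hannula, M.; Kontinen, J.; Virtema, J.; and Vollmer, H. 2018. Complexity of propositional logics in team semantic. \emph{ACM Trans. Comput. Log.} 19(1):2:1--2:14.
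\item Kontinen, J.; Meier, A.; and Sauerwald, K. 2026. Representation theorems for cumulative propositional dependence logics. arXiv:2602.21360.
\item Kraus, S.; Lehmann, D.; and Magidor, M. 1990. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artif. Intell.} 44(1--2):167--207.
\item Lehmann, D., and Magidor, M. 1992. What does a conditional knowledge base entail? \emph{Artif. Intell.} 55(1):1--60.
\item Sauerwald, K., and Kontinen, J. 2024. A primer for preferential non-monotonic propositional team logics. arXiv:2405.06973.
\item Sauerwald, K.; Meier, A.; and Kontinen, J. 2025. On the complexity and properties of preferential propositional dependence logic. In \emph{KR}, 523--533.
\item V\"a\"an\"anen, J. 2007. \emph{Dependence Logic}. Cambridge University Press.
\item Yaggie, J., and Tur\'an, G. 2016. Characterizability in Horn belief revision. In \emph{JELIA}.
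\item Yang, F., and V\"a\"an\"anen, J. 2016. Propositional logics of dependence. \emph{Ann. Pure Appl. Logic} 167(7):557--589.
\item Yang, F., and V\"a\"an\"anen, J. 2017. Propositional team logics. \emph{Ann. Pure Appl. Logic} 168(7):1406--1441.
\end{list}

\appendix
\section{Supplementary Material}

For a relation that respects equivalence of formulas, we write $A\nm B$ also for definable properties. When a model is described by chains of teams, every occurrence of a team is a state of its own.

\subsection{Proofs of Propositions~\ref{prop:def} and~\ref{prop:cov}}

\begin{proof}[Proof of Proposition~\ref{prop:def}]
(a) Let $A=\sem\varphi$, and extend $f$ to $V_N$ arbitrarily. For $p\in N'$, choose a classical $\alpha_p$ with $v(\alpha_p)=f(v)(p)$ for all $v$. In $\varphi$, replace $p$ by $\alpha_p$ and $\neg p$ by the negation normal form of $\neg\alpha_p$. By induction, $X$ satisfies the result iff $f[X]\models\varphi$. In the case of $\lor$, a split of $f[X]$ lifts to $X$ by taking preimages. Now conjoin $\Theta_U$.

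(b) By (a), each $\sem{{=}(p)}$ is definable over $N$. Their intersection expresses $|X|\le1$, and its $k$-fold disjunction expresses $|X|\le k$ (take $\bot$ for $k=0$). For $T\ne\emptyset$ we have
\[
\{X\mid T\not\subseteq X\}=\{X\mid |X|\le|T|-1\}\lor\pow(V_N\setminus T).
\]
Every downward closed property is an intersection of such properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
[\emph{Soundness.}] Suppose that the premises of (Cov) hold in $\W$, and that $s_0$ is minimal in $S(\sem\varphi)$ with $\ell(s_0)\not\models\psi$. Then $\ell(s_0)\in E$. Given $s_t$ with $\ell(s_t)\in\sem{\varphi_i}\setminus\sem{\psi_i}$, smoothness yields $s_{t+1}\prec s_t$ minimal in $S(\sem{\varphi_i})$. As $s_{t+1}\prec s_0$, its label does not satisfy $\varphi$, so it lies in $E$. In the resulting infinite chain, two states are minimal in the same $S(\sem{\varphi_i})$, a contradiction. Standard models satisfy (CP) by smoothness.

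[\emph{Completeness.}] Let $\nm$ satisfy (Cov). For a set $R$ of non-empty teams, call $X\in R$ \emph{blocked} if there is a \emph{witness} $\gamma\nm\delta$ with $X\in\sem\gamma\setminus\sem\delta$ and $\sem\gamma\subseteq R\cup\{\emptyset\}$. Start with all non-empty teams and delete unblocked teams one at a time. The deleted teams form a chain, with earlier teams preferred. Every such chain satisfies all statements $\gamma\nm\delta$ of the relation: when the first model of $\gamma$ is deleted, all non-empty models of $\gamma$ are still present, so this team satisfies $\delta$.

Suppose that $\varphi\nm\psi$ fails. First delete unblocked teams outside $\sem\varphi$ as long as possible. Choose one witness for each team that is now blocked. The exceptions $E$ of these witnesses are exactly the blocked teams, and $R\subseteq\sem\varphi\cup E$. Since (Cov) must not apply, some team in $\sem\varphi\setminus\sem\psi$ is unblocked. Delete it, and continue deleting as long as possible. The resulting chain refutes $\varphi\nm\psi$. Hence, the disjoint union of the finitely many chains obtained in this way represents $\nm$.

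Assume also (CP). Then $\top\nm\bot$ fails, so there is at least one chain. If a deletion process stopped with $R\ne\emptyset$, witnesses for the members of $R$ would have $E=R$. Then (Cov) would give $\gamma\nm\bot$ for the antecedent of any witness, contrary to (CP). So each chain contains all non-empty teams, and the model is standard. All instances of (Cov) used here have fewer than $2^{2^n}$ premises.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first describe the logics that are closed under global disjunction, then axiomatize them, and finally prove the lower bound for all others.

Let $\gen X$ be the least definable property that contains the team $X$. Note that $\gen X\subseteq\pow(X)$.

\begin{lemma}\label{lem:profile}
\begin{enumerate}[(a)]
\item Every team logic has a non-increasing function $h$, its \emph{profile}, such that for all non-empty teams $X$ over all $N$,
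\[
\gen X=\{X\}\cup\{T\subseteq X\mid|T|\le h(|X|)\},
\]
and such that $h(m)=\infty$ or $h(m)\le m-2$ for each $m$.
\item If $h$ is non-increasing and all atoms in $\DD$ are $h$-closed, then all properties definable in $\PL(\DD)$ are $h$-closed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $1\le t<m$, write $m\rhd t$ if $T\in\gen X$ for some teams with $|X|=m$ and $|T|=t$. By Proposition~\ref{prop:def}(a), $T\in\gen X$ implies $f[T]\in\gen{f[X]}$ for every map $f\colon X\to V_{N'}$. We apply this to three kinds of maps.
\begin{itemize}
\item Bijections show that $m\rhd t$ implies $T\in\gen X$ for \emph{all} $T\subset X$ of these sizes.
\item If $m\rhd t$ and $t\le m-2$, identifying two elements of $X\setminus T$ gives $m-1\rhd t$.
\item If $m\rhd t$ and $t\ge2$, mapping $T$ onto $t-1$ points and $X\setminus T$ to one further point gives $t\rhd t-1$. Since $\gen T\subseteq\gen X$, we obtain $m\rhd t-1$.
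\end{itemize}
Put $h(m)=\infty$ if $m=1$ or $m\rhd m-1$. Otherwise, let $h(m)$ be the largest $t$ with $m\rhd t$, or $0$ if there is none. The first and third items give the formula for $\gen X$. The second and third show that $h$ is non-increasing.

(b) We use induction on formulas. Literals, constants and $\land$ are clear. For an atom whose arguments induce the map $f$, note that $|T|\le h(|X|)$ implies $|f[T]|\le h(|f[X]|)$. For $\lor$, let $X=Y\cup Z$, $T\subseteq X$ and $|T|\le h(|X|)$. If $Y\neq\emptyset$, then $|T\cap Y|\le h(|Y|)$, and likewise for $Z$. So $T\cap Y$ and $T\cap Z$ form the required split.
\end{proof}

Suppose that $\nm$ satisfies System~C. From $\varphi\nm\psi$ and $\varphi\nm\gamma$ one derives $\varphi\nm\psi\land\gamma$ as usual, by applying (CM) and then (Cut) twice to $\varphi\land\psi\land\gamma\nm\psi\land\gamma$. There are finitely many properties over $N$. So each definable $A$ has a definable $C(A)\subseteq A$ such that $A\nm B$ iff $C(A)\subseteq B$. By (CM) and (Cut), for definable $B$,
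\begin{equation}\label{eq:cum}
C(A)\subseteq B\subseteq A\quad\text{implies}\quad C(B)=C(A).
\end{equation}

\begin{lemma}\label{lem:gor}
If $\LL$ is closed under global disjunction, then System~C and \textup{(GOr)} imply \textup{(Cov)}.
\end{lemma}

\begin{proof}
Assume the premises of an instance of (Cov). Let $B=\sem\varphi\cup\bigcup_i\sem{\varphi_i}$ and $M=C(B)$. Call a non-empty $X\in M$ \emph{extreme} if $X\notin\gen Y$ for all $Y\in M\setminus\{X\}$. Every non-empty $T\in M$ lies in $\gen X$ for an extreme $X$: take a largest $X\in M$ with $T\in\gen X$.

Let $X$ be extreme. Then $M'=M\setminus\{X\}$ is the union of the $\gen Y$ with $Y\in M'$, so it is definable. If $X\in\sem{\varphi_i}$, then $M\subseteq\sem{\varphi_i}\cup M'\subseteq B$. By \eqref{eq:cum} and (GOr),
\[
M=C(\sem{\varphi_i}\cup M')\subseteq\sem{\psi_i}\cup M',
\]
and so $X\in\sem{\psi_i}$. This shows $X\notin E$. The side condition of (Cov) now gives $X\in\sem{\varphi\land\psi}$.

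Consequently, $M\subseteq\sem{\varphi\land\psi}$. By \eqref{eq:cum}, $C(\sem\varphi)=M\subseteq\sem\psi$.
\end{proof}

For the lower bounds, consider standard models $\W_j$, $j\in\Z_m$, over the same $N$, and write $\min_j$ for $\min_{\W_j}$. For $1\le d<m/2$, call the family \emph{$d$-stable} if for every definable $A$ there is a set $\mu(A)$ with $\min_j(A)=\mu(A)$ for all but at most $d$ indices $j$. Its \emph{majority relation} is given by $\varphi\nm\psi$ iff $\mu(\sem\varphi)\subseteq\sem\psi$.

\begin{lemma}\label{lem:majority}
The majority relation of a $d$-stable family agrees with some $\nm_{\W_j}$ on any $k<m/d$ antecedents. If it violates \textup{(Cov)}, then postulates of width less than $m/d$ axiomatize neither the standard preferential relations nor all preferential relations over $N$.
\end{lemma}

\begin{proof}
The $k$ antecedents exclude at most $kd<m$ indices. So the majority relation satisfies every postulate of width less than $m/d$ that holds in all standard models. If it violates (Cov), it is not preferential by Proposition~\ref{prop:cov}.
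\end{proof}

The first construction is based on the rule Loop of KLM (1990).

\begin{lemma}\label{lem:loop}
Let $m\ge4$, and let $X_i$, $i\in\Z_m$, be non-empty teams such that
\begin{enumerate}[(a)]
\item $\bigcap_iX_i=\emptyset$;
\item $X_l\subseteq X_i\cup X_{i+1}$ only if $l\in\{i,i+1\}$;
\item every formula that holds in $X_i$ and in $X_l$ holds in $X_i\cup X_l$.
\end{enumerate}
Then there is a $1$-stable family of $m$ models whose majority relation violates an instance of \textup{(Cov)} with classical formulas.
\end{lemma}

\begin{proof}
The $X_i$ are distinct by (b). Let $K=\bigcup_i\pow(X_i\cup X_{i+1})$. The model $\W_j$ has three layers. At the bottom are the teams outside $K$, pairwise incomparable. Above them is the chain $X_j\prec X_{j+1}\prec\dots\prec X_{j-1}$. On top are the remaining non-empty teams, pairwise incomparable.

Let $A$ be definable. If $A\not\subseteq K$, or if $A$ contains at most one $X_i$, then $\min_j(A)$ does not depend on $j$. Otherwise, by (b) and (c), any two $X_i$ in $A$ have adjacent indices. As $m\ge4$, there are exactly two, say $X_i$ and $X_{i+1}$. Then $\min_j(A)=\{X_i\}$ unless $j=i+1$. So the family is $1$-stable, and its majority relation contains $\Theta_{X_i\cup X_{i+1}}\nm\Theta_{X_i}$ for all $i$.

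Every non-empty $T\in K$ is an exception of one of these statements. Indeed, let $T\subseteq X_i\cup X_{i+1}$, and let $t$ be the first of $i,i-1,\dots$ with $T\not\subseteq X_t$. It exists by (a), and $T\subseteq X_t\cup X_{t+1}$. So (Cov) yields $\Theta_{X_0}\nm\bot$, which fails in every $\W_j$.
\end{proof}

Condition (c) fails for singleton teams when constancy is definable. The second construction covers that case. It starts from an arbitrary undefinable union.

\begin{lemma}\label{lem:copies}
Suppose that $\LL$ defines constancy, that $P,Q$ are definable over $N_0$, and that $P\cup Q$ is not. Let $m\ge3$ and $U\subseteq V_N$ with $|U|>m\cdot2^{|N_0|}$. Then there is a $1$-stable family of $m$ models whose majority relation violates an instance of \textup{(Cov)} in which all formulas define subsets of $\pow(U)$.
\end{lemma}

\begin{proof}
Inside $U$, choose pairwise disjoint \emph{blocks}: copies $U_i$ of $V_{N_0}$ for $i\in\Z_m$, and a singleton $O$. The copies $P_i,Q_i\subseteq\pow(U_i)$ of $P,Q$ are definable by Proposition~\ref{prop:def}(a). Put
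\[
R_i=P_i\setminus Q_i,\qquad K=\{O\}\cup\bigcup_i(P_i\cup Q_i).
\]
Each $R_i$ is non-empty, as otherwise $P\cup Q=Q$. We need two facts.
\begin{itemize}
\item[(F1)] Choose for each block a definable property of its subteams. Then the union of these properties is definable. It is their disjunction, intersected with the downward closed property of being contained in one block.
\item[(F2)] No definable $A\subseteq K$ includes $R_l\cup Q_l$. Otherwise $A\cap\pow(U_l)=P_l\cup Q_l$ would be definable, and hence so would $P\cup Q$.
\end{itemize}

[\emph{The models.}] To obtain $\W_j$, take the disjoint union of all chains of the following two kinds:
\begin{itemize}
\item \emph{long} chains $X_j\prec X_{j+1}\prec\dots\prec X_{j-1}$ with $X_l\in R_l$ for all $l$;
\item \emph{short} chains $Y\prec X$ with $X\in R_i$, $\emptyset\ne Y\in Q_l$ and $l\notin\{i-1,i\}$.
\end{itemize}
For each state $s$ with a label in $R_0$, add a state labelled $O$ whose predecessors are $s$ and the predecessors of $s$. Finally, put the teams outside $K$, pairwise incomparable, below all these states. The model is standard, because $m\ge3$ ensures that each non-empty $Y\in Q_l$ begins a short chain.

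[\emph{Stability.}] Let $A$ be definable. If $A\not\subseteq K$, then $\min_j(A)=A\setminus K$ for all $j$. So let $A\subseteq K$. Say that $A$ \emph{triggers} $i$ if $R_{i-1}\subseteq A$ and $Q_l\subseteq A$ for all $l\notin\{i-1,i\}$. We claim that for each $X\in R_i$, whether or not $X\in A$,
\begin{equation}\label{eq:trigger}
\text{every state labelled $X$ has a predecessor in $S(A)$}\iff A\text{ triggers $i$ and }i\ne j.
\end{equation}
The direction from right to left is immediate. Suppose that the right side fails. If $i=j$, then $X$ begins a long chain. If $Q_l\not\subseteq A$ for some $l\notin\{i-1,i\}$, use a short chain $Y\prec X$ with $Y\notin A$. In the remaining case $R_{i-1}\not\subseteq A$, and (F2) gives $R_l\not\subseteq A$ for all $l\notin\{i-1,i\}$. So some long chain through $X$ has all its other labels outside $A$. This proves \eqref{eq:trigger}.

It follows that $\min_j(A)$ consists of
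\begin{itemize}
\item the non-empty teams in $A\cap Q_l$, for each $l$;
\item the teams in $A\cap R_i$, unless $A$ triggers $i$ and $i\ne j$;
\item the team $O$ if $O\in A$ and $R_0\not\subseteq A$, unless $A$ triggers $0$ and $j\ne0$.
\end{itemize}
This set is the same for all $j$ that $A$ does not trigger. Suppose that $A$ triggers two distinct indices $i$ and $i'$. By (F2), $Q_{i-1}\not\subseteq A$, so $i-1\in\{i'-1,i'\}$, and thus $i'=i-1$. By symmetry, $i=i'-1$. This is impossible for $m\ge3$. Hence, the family is $1$-stable.

[\emph{Violation of (Cov).}] Let $Q^*=\bigcup_lQ_l$ and
\[
A_i=P_{i-1}\cup P_i\cup\bigcup_{l\notin\{i-1,i\}}Q_l .
\]
By (F1), the properties $A_i$, $A_i\setminus R_i$, $P_0\cup\{O\}$, $Q^*$ and $Q^*\cup\{O\}$ are definable; note that $P_i\setminus R_i=P_i\cap Q_i$. Since $A_i$ triggers $i$, the description of $\min_j$ shows that the majority relation contains
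\[
A_i\nm A_i\setminus R_i\quad(i\in\Z_m)\qquad\text{and}\qquad P_0\cup\{O\}\nm P_0 .
\]
Their exceptions are $E=\{O\}\cup\bigcup_iR_i$, and $K=Q^*\cup E$. So (Cov) yields $Q^*\cup\{O\}\nm Q^*$. But $Q^*\cup\{O\}$ is disjoint from all $R_i$. Hence $O\in\min_j(Q^*\cup\{O\})$ for every $j$, and this conclusion fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
[\emph{(ii)$\Leftrightarrow$(iii).}] Let $h$ be the profile of $\LL$. Every definable property is $h$-closed. Every $h$-closed $A$ equals $\bigcup_{X\in A}\gen X$, so it is definable if (ii) holds. Conversely, for any $h$, unions of $h$-closed properties are $h$-closed. By Lemma~\ref{lem:profile}(b), taking all $h$-closed atoms realizes any given non-increasing $h$.

[\emph{(ii)$\Rightarrow$(iv)$\Rightarrow$(i).}] The first implication follows from Proposition~\ref{prop:cov} and Lemma~\ref{lem:gor}. The rules in (iv) have width at most three.

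[\emph{Lower bound, and (i)$\Rightarrow$(ii).}] Suppose that (ii) fails, as witnessed over $N_0$. If $\LL$ defines constancy, then Lemmas~\ref{lem:copies} and~\ref{lem:majority} give
\[
w_\LL(n)\ge\lfloor(2^n-1)/2^{|N_0|}\rfloor
\]
for all large $n$. If $\LL$ does not define constancy, then every definable $A$ that contains $\{u\}$ and $\{v\}$ contains $\{u,v\}$. Otherwise, its preimage under a bijection $V_{\{p\}}\to\{u,v\}$ would be $\sem{{=}(p)}$. So Lemma~\ref{lem:loop} applies to any $m\ge4$ distinct singleton teams, and $w_\LL(n)\ge2^n$ for $n\ge2$.

Proposition~\ref{prop:cov} and Lemma~\ref{lem:majority} also cover arbitrary preferential relations, which gives the last statement of the theorem.
\end{proof}

\subsection{Remaining Proofs for Section~\ref{sec:general}}

The next lemma serves both Theorem~\ref{thm:finite} and Proposition~\ref{prop:ind}.

\begin{lemma}\label{lem:nounion}
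Let $\LL$ have profile $h$, where $1\le s=h(m)<h(m-1)$. Let $|T|=s+1$, and let $\XX$ be a non-empty set of $m$-element teams that include $T$. Suppose that every formula $D(\vec\alpha)$ that holds throughout $\XX$ holds in $T$. Then $\LL$ is not closed under global disjunction.
\end{lemma}

\begin{proof}
We show by induction that every formula that holds throughout $\XX$ holds in $T$. Only the case $\varphi\lor\psi$ needs an argument. For each $X\in\XX$, fix a split $X=Y\cup Z$ with $Y\models\varphi$ and $Z\models\psi$.

If for some $X$ both parts are proper subteams, then $h(m-1)\ge s+1$ gives $T\cap Y\models\varphi$ and $T\cap Z\models\psi$. Otherwise, each $X\in\XX$ satisfies $\varphi$ or $\psi$. If each disjunct holds in some member of $\XX$, then both hold in all subteams of $T$ of size at most $s$, and $T$ is a union of two such subteams. If not, one disjunct holds throughout $\XX$, and hence in $T$. In all cases, $T\models\varphi\lor\psi$.

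Since $h(m)=s\le m-2$, the property $\bigcup_{X\in\XX}\gen X$ omits $T$. So it is not definable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ind}]
Independence atoms hold in singletons. Suppose that $\vec\alpha\perp_{\vec\gamma}\vec\beta$ holds in a team of size at most three. On each $\vec\gamma$-class, the value pairs of $\vec\alpha$ and $\vec\beta$ form a Cartesian product with at most three elements. So $\vec\alpha$ or $\vec\beta$ is constant on the class, and the atom holds in all subteams. By Lemma~\ref{lem:profile}(b), the profile satisfies $h(3)=\infty$ and $h(m)\ge1$ for all $m$. Since $p\perp q$ holds in $V_{\{p,q\}}$ and fails in $\{00,11\}$, we have $h(4)=1$.

Take five distinct valuations $u,v,w_1,w_2,w_3$. Let $T=\{u,v\}$, and let $\XX$ consist of the three teams $T\cup\{w_i,w_j\}$ with $i\ne j$. Suppose that $\vec\alpha\perp_{\vec\gamma}\vec\beta$ holds throughout $\XX$ and fails in $T$. Then $u$ and $v$ agree on $\vec\gamma$ and differ on both $\vec\alpha$ and $\vec\beta$. The witnesses for the pairs $(u,v)$ and $(v,u)$ therefore lie outside $T$. So
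\[
\{w_i(\vec\alpha),w_j(\vec\alpha)\}=\{u(\vec\alpha),v(\vec\alpha)\}\qquad\text{for all }i\ne j.
\]
This would properly colour a triangle with two colours. Hence, Lemma~\ref{lem:nounion} applies with $s=1$ and $m=4$.
\end{proof}

\begin{lemma}\label{lem:generators}
A team logic defines all $h_{s,b}$-closed properties iff it defines the following ones:
\begin{itemize}
\item constancy;
\item if $b<\infty$, the property $\{\emptyset,X\}$ for some team $X$ of size $b$;
\item if $s<\infty$, the property $G=\pow(U_0)\setminus\{T_0\}$ for some $T_0\subset U_0$ with $|T_0|=s+1$ and $|U_0|=s+2$.
\end{itemize}
In particular, with $s=\infty$ and $b=2$, the logic $\PL(\dep,\subseteq)$ defines all properties.
\end{lemma}

\begin{proof}
The listed properties are $h_{s,b}$-closed. Assume that they are definable. Then all downward closed properties are definable. By Lemma~\ref{lem:profile}(a), so is $\{\emptyset,X\}$ whenever $|X|\ge b$. Let $A$ be $h_{s,b}$-closed and $T\notin A$. It suffices to find a definable property that includes $A$ and omits $T$.

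Suppose that $|T|\le s$. Every member of $A$ that includes $T$ does so properly and has size at least $b$. Let $B$ be the disjunction of all $\{\emptyset,X\}$ with $X\supsetneq T$ and $|X|\ge b$, or $\{\emptyset\}$ if there are none. Then $\{X\mid T\not\subseteq X\}\lor B$ is as required.

Suppose that $|T|>s$. Consider all maps $f\colon V_N\to U_0$ that send $T$ into $T_0$ and all other valuations to the point of $U_0\setminus T_0$. The intersection of the properties $f^{-1}G$ is
\[
H=\{X\mid X\not\subseteq T\text{ or }|X|\le s\}.
\]
Then $H\lor\{X\mid|X|\le|T|-s-1\}$ consists of all teams except $T$.

For the last statement, $(\top\subseteq p)\land(\bot\subseteq p)$ defines $\{\emptyset,V_{\{p\}}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
One direction follows from Theorem~\ref{thm:main}. For the other, let $\PL(\DD)$ have bounded width and profile $h$. Then it defines exactly the $h$-closed properties. Let $b$ be the least number with $h(b)=0$, or $\infty$ if there is none. If $h$ has no finite positive value, then $h=h_{\infty,b}$.

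Otherwise, let $s$ be the least positive value of $h$, and let $m$ be least with $h(m)=s$. Then $m\ge s+2$ and $h(m-1)>s$. Suppose that $m\ge s+3$. Let $r$ bound the arities in $\DD$. Choose disjoint teams $T,W$ with $|T|=s+1$ and $|W|>\max(2^r,m)$. Let $\XX$ consist of all $m$-element teams between $T$ and $T\cup W$.

Let $D(\vec\alpha)$ hold throughout $\XX$, and put $f(v)=v(\vec\alpha)$. Two elements of $W$ have the same image, and some $X\in\XX$ contains both, since $m-|T|\ge2$. Thus $f[X]\in D$ has size at most $m-1$. As $D$ is definable, it is $h$-closed, and so $f[T]\in D$. Now Lemma~\ref{lem:nounion} contradicts Theorem~\ref{thm:main}. Hence $m=s+2$. Proper subteams of teams smaller than $m$ have size at most $s$, so the $h$-closed and the $h_{s,b}$-closed properties coincide.

For decidability, the definable properties over a given $N$ can be computed: close the finitely many properties of literals, constants and formulas $D(\vec\alpha)$ under $\cap$ and $\lor$. Run two searches in parallel. The first looks for two definable properties with an undefinable union. The second looks for $s,b$ such that all atoms in $\DD$ are $h_{s,b}$-closed and the properties of Lemma~\ref{lem:generators} are definable. By Theorem~\ref{thm:main}, the first succeeds iff the width is unbounded. By the first part and Lemmas~\ref{lem:profile}(b) and~\ref{lem:generators}, the second succeeds iff it is bounded.
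\end{proof}

\begin{lemma}\label{lem:plain}
For every $q\geq 1$, there are $N$ and $U\subseteq V_N$ with $|U|=q$ such that every definable $A\subseteq\pow(U)$ is defined by a plain formula.
\end{lemma}

\begin{proof}
Take a variable $p_I$ for each $I\subseteq\{1,\dots,q\}$, and let $U=\{u_1,\dots,u_q\}$ with $u_t(p_I)=1$ iff $t\in I$. On $U$, every classical formula agrees with a variable. Replace the arguments of all atoms by such variables, and conjoin $\Theta_U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
For arbitrarily large $m$, carry out the lower bound construction of Theorem~\ref{thm:main} inside a set $U$ from Lemma~\ref{lem:plain}. The violated instance of (Cov) can then be written with plain formulas. The family remains $1$-stable for the plain fragment, so Lemma~\ref{lem:majority} applies to that fragment.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:double} and~\ref{prop:complete}}

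\begin{proof}[Proof of Proposition~\ref{prop:double}]
Divide $V_N$ into $r=2^{n-1}$ pairs. There are $m=2^r$ teams that contain exactly one valuation from each pair. Enumerate them as $X_i$, $i\in\Z_m$, along a cyclic Gray code, so that consecutive teams differ in exactly one pair. Then $X_i\cup X_{i+1}$ includes no third team of this kind, and $\bigcap_iX_i=\emptyset$. Union closure gives condition (c) of Lemma~\ref{lem:loop}. By Lemma~\ref{lem:majority}, $w_\LL(n)\ge m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
Let $\nm$ satisfy System~P. The closure $A^\cup$ of a definable $A$ under unions of teams has the form $A\lor\dots\lor A$. So (Or) gives $A^\cup\nm A$, and \eqref{eq:cum} yields, for definable $B$,
\begin{equation}\label{eq:between}
A\subseteq B\subseteq A^\cup\quad\text{implies}\quad C(B)=C(A).
\end{equation}

(a) We have $A\cup B\subseteq A\lor B\subseteq(A\cup B)^\cup$. By \eqref{eq:between}, (Or) implies (GOr). Now apply Lemma~\ref{lem:gor} and Proposition~\ref{prop:cov}.

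(b) For $U\subseteq V_N$, let $\sigma(U)$ be the least definable property that contains all singletons from $U$. Let $A$ be definable with $\bigcup A=U$. Then $\sigma(U)\subseteq A\subseteq\pow(U)=\sigma(U)^\cup$. By \eqref{eq:between},
\[
C(A)=C(\pow(U))\subseteq\sigma(U).
\]
Put $U'=\bigcup C(\pow(U))$. Applying the same reasoning to $C(A)$ gives $C(A)=C(C(A))\subseteq\sigma(U')\subseteq C(A)$. So $C(A)=\sigma(U')$.

By Proposition~\ref{prop:klm}, the restriction of $\nm$ to classical formulas has a classical preferential model. Its minimal valuations for $\Theta_U$ are exactly the members of $U'$. Replace each label $v$ by $\{v\}$. The states in $S(A)$ are then those with a valuation in $U$. So the new model is smooth, and it satisfies $A\nm B$ iff $\sigma(U')\subseteq B$. Hence it represents $\nm$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:incomplete}}

Let $\LL$ be a union closed team logic with a non-flat formula. By union closure, this formula holds in some team and fails in one of its singleton subteams. So the profile satisfies $h(b)=0$ for some $b$, and $\{\emptyset,X\}$ is definable whenever $|X|\ge b$. Taking disjunctions, $\LL$ defines every union closed property whose non-empty members have size at least $b$. We may assume $k\ge3$. Fix $m>3k$.

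\runin{The Teams.}
Consider the partial order with least element $\mathbf 0$, greatest element $\mathbf 1$ and further elements $c_l,x_l,y_l$ for $l\in\Z_m$, generated by
\[
c_{l-1},\ c_l,\ c_{l+2}\;<\;x_l\;<\;y_l .
\]
The differences $\pm1,\pm2,\pm3$ are distinct modulo $m$. So two different triples $\{l-1,l,l+2\}$ share at most one index. It follows that all joins exist: two distinct elements among $c_{l-1},c_l,c_{l+2}$ have join $x_l$, and all other incomparable pairs have join $\mathbf 1$.

The map $e\mapsto\{t\mid e\not\le t\}\times\{1,\dots,b\}$ is injective, sends $\mathbf 0$ to $\emptyset$, and turns joins into unions. Identify the pairs $(t,i)$ with distinct valuations in a set $U$ from Lemma~\ref{lem:plain}. From now on, we regard the elements of the order as teams. They form a union closed property $\FF$, and every union closed property included in $\FF$ is defined by a plain formula. Put
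\[
F_l=\{\emptyset,c_{l-1},c_l,c_{l+2},x_l,y_l\}.
\]
A union closed $A\subseteq\FF$ has a largest member. So it contains $\mathbf 1$ or is included in some $F_l$.

\runin{The Models.}
Fix $j\in\Z_m$. Call $l$ \emph{intact} if $j\notin\{l,l+1,l+2\}$. Then $c_{l-1},c_l,c_{l+2}$ occur in this order in the list $c_j,c_{j+1},\dots,c_{j-1}$. We form two chains.
\begin{itemize}
\item For the first, take this list and insert $y_l,x_l$ directly before $c_l$, for each intact $l$.
\item For the second, reverse the list and insert $x_l$ directly before and $y_l$ directly after $c_l$, for each intact $l$.
\end{itemize}
For each $l$ that is not intact, put $y_l,x_l$, in this order, at the beginning of both chains. For intact $l$, the two chains order the non-empty members of $F_l$ as follows:
\begin{equation}\label{eq:orders}
c_{l-1}\prec y_l\prec x_l\prec c_l\prec c_{l+2},\qquad\qquad
c_{l+2}\prec x_l\prec c_l\prec y_l\prec c_{l-1}.
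\end{equation}
The model $\W_j$ has three layers. At the bottom are the teams outside $\FF$, with proper subteams preferred. Above them is $\mathbf 1$. On top is the disjoint union of the two chains. This model is standard.

\begin{lemma}\label{lem:or}
Each $\nm_{\W_j}$ satisfies System~P.
\end{lemma}

\begin{proof}
System~C holds by Proposition~\ref{prop:cov}. For a union closed property $A$, let $M(A)$ be the closure of $\min_j(A)\cup\{\emptyset\}$ under unions. For $A\subseteq F_l$, we make three observations.
\begin{itemize}
\item[(M1)] If $l$ is not intact, then $M(A)=\{\emptyset,\bigcup A\}$.
\item[(M2)] If $l$ is intact and $x_l\notin A$, then $M(A)=A$. Indeed, $A$ contains at most one $c_i$, and the two orders in \eqref{eq:orders} disagree on $c_i$ and $y_l$.
\item[(M3)] If $l$ is intact and $x_l\in A$, then $M(A)$ contains $x_l$ or $y_l$. Indeed, if neither is minimal, then the minimal teams are $c_{l-1}$ and $c_{l+2}$, and their union is $x_l$.
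\end{itemize}
In each case, $M(A)=A$ or $M(A)$ contains $x_l$ or $y_l$. Moreover, $\mathbf 1\in A\subseteq\FF$ implies $\mathbf 1\in M(A)$. Hence, for all union closed $A\subseteq\FF$ and all $l$,
\begin{equation}\label{eq:reflect}
M(A)\subseteq F_l\quad\text{implies}\quad A\subseteq F_l .
\end{equation}

Let $A,B$ be definable and $G=M(A)\lor M(B)$. Since $\LL$ is union closed, every common consequence of $A$ and $B$ holds throughout $G$. So (Or) follows once we show $\min_j(A\lor B)\subseteq G$. Let $Z\in\min_j(A\lor B)$. If $Z\in A$, then $Z\in\min_j(A)\subseteq G$, because $A\subseteq A\lor B$. The same holds for $B$. So assume $Z\notin A\cup B$. Then $Z=Y\cup Y'$ for proper subteams $Y\in A$ and $Y'\in B$.

If $Z\notin\FF$, then one of $Y,Y'$ lies outside $\FF$ and is preferred to $Z$, a contradiction. So $Z\in\FF$, and minimality gives $A\lor B\subseteq\FF$.

Suppose that $Z=\mathbf 1$. If $\mathbf 1\notin G$, then $G\subseteq F_l$ for some $l$, as $G$ is union closed. By \eqref{eq:reflect}, $A\lor B\subseteq F_l$, a contradiction. So $Z\in G$.

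Suppose that $Z\ne\mathbf 1$. By minimality, $\mathbf 1\notin A\lor B$, so $A\lor B\subseteq F_l$ for some $l$. If $l$ is not intact, then (M1) gives $Z=(\bigcup A)\cup(\bigcup B)\in G$. Let $l$ be intact. The only member of $F_l$ that is a union of two smaller members is $x_l$. So $x_l=Z\notin A\cup B$, and (M2) gives $G=A\lor B\ni Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incomplete}]
Let $A$ be definable. If $A\not\subseteq\FF$ or $\mathbf 1\in A$, then $\min_j(A)$ does not depend on $j$. Otherwise $A\subseteq F_l$ for some $l$, and $\min_j(A)$ is determined by \eqref{eq:orders} for all $j\notin\{l,l+1,l+2\}$. So the family is $3$-stable. Let $\nm$ be its majority relation.

Lemmas~\ref{lem:majority} and~\ref{lem:or} give (b). Since System~P has width three and $k\ge3$, this implies (a).

For (c), we read off from \eqref{eq:orders} that for every $l$,
\begin{align*}
\{\emptyset,c_l,x_l\}&\nm\{\emptyset,x_l\},\\
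\{\emptyset,c_{l-1},x_l,y_l\}&\nm\{\emptyset,c_{l-1},x_l\},\\
\{\emptyset,c_{l+2},x_l,y_l\}&\nm\{\emptyset,c_{l+2},y_l\}.
\end{align*}
All these properties are chains under inclusion, so they are union closed and defined by plain formulas. The exceptions of the three statements are $c_l$, $y_l$ and $x_l$, respectively. As $l$ ranges over $\Z_m$, they comprise all non-empty teams in the antecedents. So (Cov) yields $\{\emptyset,c_0\}\nm\{\emptyset\}$, which fails in every $\W_j$. By Proposition~\ref{prop:cov}, neither $\nm$ nor its restriction to plain formulas is preferential. That restriction inherits (a) and (b).
\end{proof}

\end{document}
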